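\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newenvironment{proof}{\par\noindent{\it Proof:}\ }{\hfill{\it Q.E.D.}\par\medskip}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf How Much Must a Group of UGVs Learn?\\ Sharp Memory Bounds for Experience-Based Tracking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a unicycle-type unmanned ground vehicle (UGV) must know about its dynamics in order to track references that it has never driven. The vehicle has known inertia and an unknown Lipschitz velocity-dependent force. It starts on the reference, and its pose is sampled with a fixed, sufficiently short period. The references are all motions with given bounds on velocity, acceleration and jerk, and with forward speed bounded away from zero.

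A model accurate to $\eps$ takes order $\eps^{-2}$ bits, and so does a certainty-equivalent controller with pose error $\eps$. We prove that, with bounded but rapidly switching torque, the optimal memory has order $\eps^{-1}\log(1/\eps)$. More generally, if the torque may deviate from the ideal one by $\eta\in[\eps^{1/3},\eps^{-1}]$, the optimal memory has order $(\eta\eps)^{-1}\log(1/\eps)$, up to a factor $\log(2+1/\eta)$. The stored numbers are mean forces along short periodic maneuvers. A group of identical vehicles can learn them from pose samples whose errors are a small multiple of $\eps$, using a number of samples that is optimal up to logarithms. For fixed $\eta$, replacing these experiments by exact point values of the force takes order $\eps^{-3/2}$ values. For a class of vehicles with $m$ velocity components and forces of H\"older smoothness $\alpha\ge1$, the memory exponent at fixed $\eta$ is $m/\max\{\alpha,2\}$.
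\end{abstract}

\section{Introduction}

A wheeled vehicle that receives its pose from a camera or from GPS must rely on knowledge of its own dynamics between measurements. Friction and similar velocity-dependent forces are rarely known in advance, so this knowledge has to be learned. Deterministic learning (DL) does so by driving the system along a recurrent trajectory and storing the dynamics near that trajectory in a radial basis function (RBF) network \cite{WH}. The network is then frozen and reused.

Such knowledge is local. Dong, Stegagno, Yuan and Zeng \cite{DSYZ} pointed out two consequences for unicycle-type vehicles: it does not carry over to a new task, and many tasks require much storage. They let several identical vehicles pool their experience, as in cooperative DL \cite{CHZ}, so that each can repeat the tasks of the others. Later work fuses knowledge from different regions \cite{Fusion} and replaces recurrence by finite-time excitation \cite{EDL}. These results concern the accuracy of a model on the experienced region. They do not say how much experience and storage are needed for \emph{all} tasks.

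The natural guess is the size of an accurate model. For a Lipschitz force depending on the linear and angular velocities, accuracy $\eps$ costs order $\eps^{-2}$ bits \cite{KT}. We show that this guess is right for certainty-equivalent controllers, such as that of \cite{DSYZ}, but that the true answer is its square root, times a logarithm.

The reason lies in the structure of the problem in \cite{DSYZ}: the unknown force depends on the velocity, while the task is specified by the pose. A pose tolerance $\eps$ leaves room for velocity oscillations of size $\sqrt\eps$. The vehicle can use this room to keep its velocity on a fixed network of about $\eps^{-1}$ short segments, whatever the task. It crosses each segment so quickly that only the mean force along it has to be known precisely. That mean can be learned by driving back and forth along the segment.

Metric entropy was brought into control by Zames \cite{Zames}; see also \cite{Raginsky}. Invariance entropy counts the inputs needed to confine a known plant \cite{CK}. For finitely parameterized systems, Wagenmaker, Shi and Jamieson \cite{WSJ} showed that learning for one given task can be much more efficient than learning a uniformly good model. Our saving is in the exponent of $\eps$, and it holds for all tasks at once. To our knowledge, no matching bounds for this problem were known.

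The construction borrows several ideas. Smoothing a nonlinearity by dither is classical \cite{ZS}. Velocity lattices and maneuver libraries are used in motion planning with known dynamics \cite{DXCR,FDF}. Our rounding rule is first-order sigma-delta modulation \cite{DD}, and our multiscale family of segments resembles beamlets \cite{DH}.

The contributions are as follows. They assume known inertia, a fixed short sampling period, an ideal actuator, and the tasks of Section 2. Here $\eta$ is the allowed deviation from the ideal torque, and the orders in i)--iii) are for the unicycle with a Lipschitz force.
\begin{enumerate}[label=\roman*)]
\item For fixed $\eta$, order $\eps^{-1}\log(1/\eps)$ bits are necessary and sufficient to track every task within $\eps$ for all time, starting on the reference. For $\eps^{1/3}\le\eta\le\eps^{-1}$, the order is $(\eta\eps)^{-1}\log(1/\eps)$ up to a factor $\log(2+1/\eta)$.
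\item A cooperative output-feedback law learns these bits from pose samples with errors a small multiple of $\eps$. The number of samples is optimal up to logarithms, and the work divides among the vehicles.
\item For fixed $\eta$, certainty equivalence costs order $\eps^{-2}$ bits, and any design based on point values of the force needs order $\eps^{-3/2}$ of them.
\item For $m$ velocity components, smoothness $\alpha\ge1$ and fixed $\eta$, we find the exact order of the memory. Tracking is cheaper than modeling precisely when $\alpha<2$.
\end{enumerate}

Section 2 states the problem. Section 3 designs the estimator, the controller and the learning law, and then proves the lower bounds. Section 4 specializes the results to the unicycle, and Section 5 concludes.

\textbf{Notations.} $|\cdot|$ is the Euclidean or induced norm, $|\cdot|_\infty$ is the maximum norm, and $\mathbf e_1$ is the first coordinate vector. The \emph{data} are $J,\Omega,a,L,\alpha$ and the constants in Assumption \ref{as:stab}, all introduced below. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the data, while $c_h,C_h$ may also depend on the sampling period $h$. They may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ allow dependence on the data and on the fixed parameters $h,G,\kappa$. They allow dependence on $\eta$ only when $\eta$ is said to be fixed. The same holds for the threshold in ``sufficiently small $\eps$''.

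\section{Preliminaries and problem statement}

\subsection{Function classes and metric entropy}

Let $\Omega\subset\R^m$ be a compact coordinate box with nonempty interior, and let $\Omega_1$ and $\Omega_2$ be the boxes obtained by moving its faces outward by $1$ and by $2$. Write $\alpha=k+\gamma\ge1$ with $k$ an integer and $0<\gamma\le1$. The class $\cH_\alpha$ consists of the locally Lipschitz maps $H:\R^m\to\R^m$ such that, on $\Omega_2$, the derivatives of orders $0,\dots,k$ are bounded by $L$ and the $k$th derivative is $\gamma$-H\"older with constant $L$. Members of $\cH_1$ are thus bounded by $L$ and $L$-Lipschitz on $\Omega_2$, and $\cH_\alpha\subset\cH_1$.

We use the following theorem of Kolmogorov and Tikhomirov \cite{KT}: the logarithm of the size of a smallest $\delta$-net of $\cH_\alpha$, in the uniform norm on $\Omega_2$, has order $\delta^{-m/\alpha}$ as $\delta\to0$.

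\subsection{Vehicle model and problem statement}

Each of $n$ identical vehicles obeys
\begin{equation}\label{plant}
\dot q=J(q)u,\qquad \dot u+H(u)=\tau,\qquad q\in\R^d,\quad u,\tau\in\R^m,
\end{equation}
where $J$ is known and $H\in\cH_\alpha$ is unknown. For the unicycle, $q$ consists of the planar position and the unwrapped heading $\theta$, and
\[
u=\begin{bmatrix}v\\ \omega\end{bmatrix},\qquad
J(q)=\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}.
\]
This is the model of \cite{DSYZ} after multiplication by the inverse of its known constant inertia matrix. The map $H$ collects the Coriolis and friction terms. The pose is sampled at the times $kh$, $k=0,1,\dots$, with $h\le1$. We write $\hat q$ for the measured value.

A \emph{task} is a pair $(q_r,u_r)$ on $[0,\infty)$ with
\[
\dot q_r=J(q_r)u_r,\qquad u_r\in\Omega,\qquad |\dot u_r|\le a,\qquad |\ddot u_r|\le a,
\]
where $a>0$ is given. Tasks need not be recurrent. The ideal torque is $\tau_r=\dot u_r+H(u_r)$.

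\begin{assumption}\label{as:J}
$J$ is $C^2$ and bounded together with its first two derivatives, and $J^\top J\ge cI$.
\end{assumption}

In particular $J^+=(J^\top J)^{-1}J^\top$ is bounded. For a task, put $J_r=J(q_r)$ and $A(t)e=(DJ(q_r)e)u_r$.

\begin{assumption}\label{as:stab}
For every task there is a matrix $K(t)$ with $|K|+|\dot K|\le C$ such that the transition matrix of $A+J_rK$ satisfies $|\Phi(t',t)|\le Ce^{-\lambda(t'-t)}$ for $t'\ge t$. The constants $C,\lambda>0$ do not depend on the task.
\end{assumption}

\begin{assumption}\label{as:G}
The communication graph of the vehicles is undirected and connected.
\end{assumption}

Section 4 verifies Assumptions \ref{as:J} and \ref{as:stab} for the unicycle when $v>0$ on $\Omega$.

A \emph{controller} is a map from the task and the past of $(q,u)$ to the present torque. Some limit on feedback is needed, since unlimited gain suppresses a bounded force without any knowledge. Fix $G\ge0$. A controller is \emph{admissible} if, for every task, every $k$, and any two state histories that agree on $[0,kh]$, the corresponding torques satisfy
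\begin{equation}\label{gain}
|\tau(t)-\tau'(t)|\le G\sup_{[kh,t]}\big(|q-q'|+|u-u'|\big),\qquad kh\le t<(k+1)h .
\end{equation}
Every controller that reads the state only at the sampling instants is admissible. It may be discontinuous, adapt online, and use unlimited working memory. Continuous-time feedback with incremental gain at most $G$ is admissible as well. Our lower bounds cover this whole class, whereas our designs use only pose samples.

A controller \emph{serves} $H$ if, for every task, the closed loop started at $(q_r(0),u_r(0))$ has a solution satisfying
\begin{equation}\label{spec}
|q(t)-q_r(t)|\le\eps,\qquad |\tau(t)-\tau_r(t)|\le\eta\qquad\text{for almost all }t\ge0 .
\end{equation}
Since $|\tau_r|\le a+L$, fixing $\eta$ amounts to imposing a fixed torque limit above $a+L$, up to a change of constants. Define
\[
\begin{split}
B_\alpha(\eps,\eta)=\min\big\{\log_2\#\mathcal C:\ &\mathcal C\text{ is a family of admissible controllers, and}\\
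&\text{every }H\in\cH_\alpha\text{ is served by a member of }\mathcal C\big\}.
\end{split}
\]
This is the number of bits that a vehicle must store about its dynamics, with no restriction on how they are represented. Our objectives are:
\begin{enumerate}[label=\roman*)]
\item \textit{Cooperative learning:} obtain a small table from inexact pose samples.
\item \textit{Experience-based control:} achieve (\ref{spec}) for every task with that table frozen.
\item \textit{Optimality:} determine $B_\alpha(\eps,\eta)$ and the number of samples needed.
\end{enumerate}

\section{Main results}

\subsection{Velocity estimator design}

The velocity will oscillate much faster than the pose is sampled, so we estimate only its deviation from a known nominal velocity $\bar u(t)\in\Omega_1$. On a sampling interval $[t,t+h]$, solve $\dot{\bar q}=J(\bar q)\bar u$ with $\bar q(t)=\hat q(t)$, and set
\begin{equation}\label{Y}
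Y=h^{-1}J^+(\hat q(t))\big(\hat q(t+h)-\bar q(t+h)\big).
\end{equation}

\begin{lemma}\label{lem:obs}
Under Assumption \ref{as:J}, suppose that $u\in\Omega_2$ on the interval and that both samples have error at most $\delta$. With $X=\sup_{[t,t+h]}|u-\bar u|$,
\[
Y=\frac1h\int_t^{t+h}(u-\bar u)+O(hX+\delta/h).
\]
\end{lemma}

\begin{proof}
We have $\dot q-\dot{\bar q}=J(\bar q)(u-\bar u)+(J(q)-J(\bar q))u$. Gronwall's inequality gives $|q-\bar q|\le C(\delta+hX)$ on the interval. Also $J(\bar q)=J(\hat q(t))+O(h)$. Integrating,
\[
\hat q(t+h)-\bar q(t+h)=J(\hat q(t))\int_t^{t+h}(u-\bar u)+O(\delta+h^2X).
\]
Multiply by $h^{-1}J^+(\hat q(t))$.
\end{proof}

\subsection{Controller design and tracking analysis}

A \emph{$\delta$-plan} for a task and a force $H$ is a locally Lipschitz nominal velocity $\bar u$, together with a feedforward signal $F$, such that
\begin{gather}
\bar u(0)=u_r(0),\qquad |\bar u-u_r|\le h,\qquad \Big|\int_0^t(\bar u-u_r)\Big|\le\delta,\label{plan1}\\
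F-H(\bar u)=\dot p+r\quad\text{for some $p,r$ with}\quad p(0)=0,\quad |p|\le\delta,\quad |r|\le\delta.\label{plan2}
\end{gather}
The signals $p$ and $r$ need not be known. The point of this definition is that the force error $\dot p$ may be much larger than $\delta$.

Given a plan, apply
\begin{equation}\label{ctrl}
\tau=\dot{\bar u}+F+\nu .
\end{equation}
The correction $\nu$ works in cycles of two sampling intervals. On $[2kh,(2k+1)h)$ it is zero, and $Y$ is computed from (\ref{Y}). On the next interval it is the constant
\begin{equation}\label{nu}
\nu=-h^{-1}\big[Y-K(\hat q-q_r)\big],
\end{equation}
with $K$, $\hat q$ and $q_r$ evaluated at $(2k+1)h$.

\begin{lemma}\label{lem:track}
Under Assumptions \ref{as:J} and \ref{as:stab}, there is $h_0>0$, depending only on the data, with the following property. Let $h\le h_0$ and $H\in\cH_1$, let $(\bar u,F)$ be a $\delta$-plan, and let the sample errors be at most $\delta$. Put $\Delta_0=|q(0)-q_r(0)|+|u(0)-u_r(0)|$. If $\Delta_0+\delta\le c_h$, then
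\[
|q-q_r|+|u-\bar u|+|\nu|\le C_h\big(e^{-\lambda t/2}\Delta_0+\delta\big),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Remove the fast oscillations by setting
\[
z=\int_0^t(\bar u-u_r),\qquad e=q-q_r-J_rz,\qquad y=u-\bar u-p,\qquad \sigma=y-Ke .
\]
Differentiation gives
\[
\dot e=(J(q)-J_r)u+J_r(y+p)-\dot J_rz,\qquad \dot y=\nu+r+H(\bar u)-H(u).
\]
Take $\delta\le h\le1/4$, and work at first only as long as $|e|+|y|\le h$. Then $u\in\Omega_2$ and $|u-u_r|\le3h$. Taylor expansion of $J$ and the Lipschitz bound on $H$ give
\begin{equation}\label{err}
\dot e=(A+J_rK)e+J_r\sigma+O(h|e|+\delta),\qquad \dot\sigma=\nu+O(|e|+|\sigma|+\delta).
\end{equation}

Let $e_k,\sigma_k$ be the values at time $2kh$, and put $X_k=|e_k|+|\sigma_k|$ and $\varrho_k=hX_k+\delta/h$. In the first half of the cycle $\nu=0$, so $e$, $y$ and $\sigma$ vary by $O(\varrho_k)$. Lemma \ref{lem:obs} gives $Y=y(2kh)+O(\varrho_k)$. Since $\hat q-q_r=e+O(\delta)$, we obtain $h\nu=-\sigma_k+O(\varrho_k)$ in the second half. By Gronwall's inequality, $|e|+|\sigma|\le C(X_k+\delta/h)$ during the cycle. Integrating the second equation of (\ref{err}) now yields
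\[
|\sigma_{k+1}|\le C\varrho_k,\qquad |\sigma|\le|\sigma_k|+C\varrho_k\quad\text{during the cycle}.
\]

Consider the norms $V(t,e)=\sup_{t'\ge t}e^{\lambda(t'-t)}|\Phi(t',t)e|$. They satisfy $|e|\le V\le C|e|$ and contract at rate $\lambda$ along the flow $\Phi$. With $V_k=V(2kh,e_k)$, variation of constants in (\ref{err}) gives
\[
V_{k+1}\le e^{-2\lambda h}V_k+Ch(|\sigma_k|+\varrho_k).
\]
Hence $W_k=V_k+\sqrt h\,|\sigma_k|$ satisfies, for $h_0$ small,
\[
W_{k+1}\le\big(e^{-2\lambda h}+Ch^{3/2}\big)V_k+Ch|\sigma_k|+\frac{C\delta}{\sqrt h}
\le e^{-\lambda h}W_k+\frac{C\delta}{\sqrt h}.
\]
Iterating and using the bounds within a cycle, we get $|e|+|y|+|\nu|\le C_h(e^{-\lambda t/2}\Delta_0+\delta)$. For $c_h$ small this is less than $h/2$. The region $|e|+|y|\le h$ is therefore never left, and the claim follows from $|z|,|p|\le\delta$.
\end{proof}

\subsection{A velocity network shared by all tasks}

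We next construct one finite set of segments in velocity space along which every task can be approximated. Its parameters are a mesh $s$ and a time scale $T$. Let $\Lambda=s\Z^m\cap\Omega_1$. A segment may consist of a single point.

\begin{lemma}\label{lem:net}
Let $0<T^2\le s\le c$. There is a set $\cS$ of segments with endpoints in $\Lambda$, each of length at most $C(s+T)$, with
\begin{equation}\label{count}
\#\cS\le Cs^{-m}\sum_{j\ge0:\ 2^j\le\max\{1,aT/s\}}2^{j(m-2)},
\end{equation}
such that the following holds. For every task there are times $0=t_0<t_1<\cdots$, with gaps in $[T,3T]$, and a continuous $\bar u$, affine between these times, such that $\bar u(0)=u_r(0)$, $S_k:=[\bar u(t_k),\bar u(t_{k+1})]\in\cS$ for $k\ge1$, and
\begin{equation}\label{shadow}
|\bar u-u_r|\le Cs,\qquad |\dot{\bar u}-\dot u_r|\le Cs/T,\qquad \Big|\int_0^t(\bar u-u_r)\Big|\le CsT .
\end{equation}
\end{lemma}

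\begin{proof}
\emph{Choice of the times.} For $k\ge1$ let $I_k=[2kT,(2k+1)T]$ and
\[
D_k=|u_r((2k+1)T)-u_r(2kT)|_\infty\le aT.
\]
If $D_k<s$, put $j_k=0$ and $t_k=2kT$. Otherwise let $j_k$ be the largest integer with $2^{j_k}s\le D_k$. In this case some coordinate of $u_r$ takes a value in $2^{j_k}s\Z$ during $I_k$, and we let $t_k$ be such a time. The gaps lie in $[T,3T]$, and in both cases $D_k<2^{j_k+1}s$.

\emph{Rounding.} Let $\psi_k$ be the piecewise linear hat functions for these times. Then $\sum_k\psi_k=1$, and $\mu_k=\int\psi_k\in[T,3T]$ for $k\ge1$. The interpolant $u_I=\sum_k u_r(t_k)\psi_k$ satisfies $|u_I-u_r|\le CT^2\le Cs$ and $|\dot u_I-\dot u_r|\le CT\le Cs/T$. For $k\ge1$ put
\[
g_k=u_r(t_k)+\mu_k^{-1}\int\psi_k\,(u_r-u_I)=u_r(t_k)+O(s).
\]
Start with $w_0=u_r(0)$ and $E_0=0$. Let $w_k$ be a point of $s\Z^m$ nearest to $g_k-E_{k-1}/\mu_k$, and set
\[
E_k=E_{k-1}+\mu_k(w_k-g_k).
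\]
Then $|E_k|\le\mu_k\sqrt m\,s/2$, and therefore $|w_k-u_r(t_k)|\le Cs$. In particular $w_k\in\Lambda$ for $k\ge1$. The function $\bar u=\sum_k w_k\psi_k$ satisfies the first two bounds in (\ref{shadow}). For the third, write
\[
\bar u-u_r=\sum_{i\ge0}\psi_i\,\big(w_i-u_r(t_i)+u_I-u_r\big).
\]
Each term is $O(s)$ and is supported on an interval of length at most $6T$. For $i\ge1$ its integral is $E_i-E_{i-1}$. In the integral over $[0,t]$, the completed terms with $i\ge1$ telescope to $O(sT)$, and at most three other terms contribute.

\emph{Counting.} On $[2kT,(2k+3)T]$, the derivative $\dot u_r$ is within $3aT$ of its mean over $I_k$, and also of its mean over $I_{k+1}$. Hence
\[
|w_{k+1}-w_k|\le C\big(\min\{D_k,D_{k+1}\}+T^2+s\big)\le C2^js,\qquad j=\min\{j_k,j_{k+1}\}.
\]
Let $\Lambda_j$ consist of the points of $\Lambda$ that have some coordinate within $C_1s$ of $2^js\Z$. These sets decrease with $j$, and $\Lambda_0=\Lambda$. For $C_1$ large, $w_k\in\Lambda_{j_k}$. Let $\cS_j$ consist of the segments of length at most $C_12^js$ with both endpoints in $\Lambda_j$. Let $\cS$ be the union of the $\cS_j$ over the range in (\ref{count}). For $C_1$ large it contains every $S_k$ with $k\ge1$.

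The box $\Omega_1$ is covered by $O((2^js)^{-m})$ grid cubes of side $2^js$. Each contains $O(2^{j(m-1)})$ points of $\Lambda_j$, and is joined by segments of $\cS_j$ to only $O(1)$ cubes. Thus
\[
\#\cS_j\le C(2^js)^{-m}\,2^{2j(m-1)}=Cs^{-m}2^{j(m-2)},
\]
which proves (\ref{count}).
\end{proof}

For the learning law and the experience-based controller we assume
\begin{equation}\label{range}
\eps^{1/3}\le\eta\le\eps^{-1}
\end{equation}
and choose, with a small constant $\kappa\in(0,1]$ to be fixed in Theorem \ref{thm:exp},
\begin{equation}\label{scales}
T=\kappa\sqrt{\eps/\eta},\qquad s=\kappa^2\sqrt{\eta\eps}.
\end{equation}
Then $s/T=\kappa\eta$, $sT=\kappa^3\eps$, $T\le\eps^{1/3}$ and $T^2\le s\le\kappa^2$. By (\ref{count}), $\#\Lambda\le\#\cS\lesssim N$, where
\begin{equation}\label{N}
N=\chi(\eta)\,(\eta\eps)^{-m/2},\qquad \chi(\eta)=\sum_{j\ge0:\ 2^j\le\max\{1,1/\eta\}}2^{j(m-2)} .
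\end{equation}
The factor $\chi$ is bounded when $\eta$ is bounded away from zero. For $m=2$ it has order $\log(2+1/\eta)$.

\subsection{Cooperative learning along periodic maneuvers}

The vehicles store a \emph{table} with two parts. The first holds estimates $\hat H(w)$ of $H(w)$ for $w\in\Lambda$. We extend $\hat H$ to $\Omega_1$ by its value at a nearest point of $\Lambda$. The second holds, for each $S=[w,w']\in\cS$, an estimate $\hat b_S$ of the mean residual
\[
b_S=\int_0^1(H-\hat H)\big(w+\ell(w'-w)\big)\,d\ell .
\]

Learning proceeds in phases. In each phase a vehicle applies
\begin{equation}\label{learn}
\tau=\dot{\bar u}+F_0+\hat b+\nu,
\end{equation}
where the estimate $\hat b$ starts from zero. There are three kinds of phase, each with a target value $b$.
\begin{itemize}
\item \emph{Hold at $w\in\Lambda$.} Here $\bar u=w$, $F_0=0$ and $b=H(w)$.
\item \emph{Shuttle along $S\in\cS$.} Here $\bar u$ runs back and forth along $S$ at constant speed, each pass lasting $T$. We take $F_0=\hat H(\bar u)$ and $b=b_S$.
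\item \emph{Transfer.} Here $\bar u$ moves along a straight line, at speed at most one and in bounded time, to the start of the next phase. We take $F_0=0$ and $b=0$.
\end{itemize}
A phase consists of one or more cycles of three sampling intervals. On the first two, $\nu=0$, and (\ref{Y}) produces $Y_1$ and $Y_2$. At the start of the third, set
\begin{equation}\label{update}
\hat b\leftarrow\hat b-\frac{Y_2-Y_1}{h},\qquad \nu=-\frac{3Y_2-Y_1}{2h}.
\end{equation}

The points of $\Lambda$ are divided evenly among the vehicles, which perform the holds, round the results to $sT\Z^m$, and exchange them. The same is then done for the shuttles. Each exchange takes at most $n-1$ rounds of communication between neighbors. We count driving time and samples, and neglect the duration of these exchanges. If $n>\#\cS$, only $\#\cS$ vehicles drive.

\begin{theorem}\label{thm:learn}
Let Assumptions \ref{as:J} and \ref{as:G} hold, let $h$ and $\kappa$ be sufficiently small in terms of the data, and let $\eps$ be sufficiently small, with $\eta$ as in (\ref{range}). Suppose that $H\in\cH_1$, that each initial velocity is within $h$ of a known point of $\Omega$, and that the sample errors are at most $sT$. Then the law (\ref{learn})--(\ref{update}) gives all vehicles the same table of $\lesssim N\log(1/\eps)$ bits, with
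\begin{equation}\label{table}
|\hat H(w)-H(w)|\le C_hsT\quad(w\in\Lambda),\qquad |\hat b_S-b_S|\le C_hsT\quad(S\in\cS).
\end{equation}
The torques are $\lesssim1+\eta$, the total number of pose samples is $\lesssim N\log(1/\eps)$, and the driving time is $\lesssim(1+N/n)\log(1/\eps)$.
\end{theorem}

\begin{proof}
Consider a phase in which
\begin{equation}\label{phase}
F_0+b-H(\bar u)=\dot p+r,\qquad |p|\le\delta\le h^2,\qquad |r|\le R,\qquad |b|+R\le C,
\end{equation}
where $p$ starts from zero and $\delta\ge sT$. Put $y=u-\bar u-p$ and $\beta=\hat b-b$. As long as $u\in\Omega_2$,
\[
\dot y=\beta+\nu+O(|y|+\delta+R).
\]
Measure time from the start of a cycle, and put $Z=|y(0)|+h|\beta|$ and $\varrho=hZ+hR+\delta/h$. On the first two intervals $y(t)=y(0)+t\beta+O(\varrho)$. By Lemma \ref{lem:obs},
\[
Y_1=y(0)+\tfrac12h\beta+O(\varrho),\qquad Y_2=y(0)+\tfrac32h\beta+O(\varrho).
\]
The update (\ref{update}) therefore gives $h|\beta^+|=O(\varrho)$ and $h\nu=-y(2h)+O(\varrho)$. Integrating over the third interval gives $y(3h)=O(\varrho)$. For small $h$, the next value of $Z$ thus satisfies
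\begin{equation}\label{contract}
Z^+\le\tfrac12Z+C(hR+\delta/h),
\end{equation}
and $|y|+h|\nu|+h|\beta^+|\le C(Z+\varrho)$ during the cycle.

Suppose that $|u-\bar u|=x$ at the start of a phase, so that $Z\le x+Ch$. By (\ref{contract}), $|u-\bar u|\le C(x+h)$ during the phase and $|u-\bar u|\le x/2+Ch$ at its end. Initially $x\le h$. Hence $|u-\bar u|\le Ch$ through any sequence of phases satisfying (\ref{phase}). For small $h$ this keeps $u$ in the interior of $\Omega_2$, which justifies the estimates. It also bounds $\hat b$ and $\nu$. When $R=0$, (\ref{contract}) gives $|\hat b-b|\le C\delta/h^2$ after $O(\log(1/\delta))$ cycles.

It remains to check (\ref{phase}). A transfer has $p=0$ and $R=L$. A hold has $p=r=0$, which proves the first bound in (\ref{table}). For small $\eps$ we have $C_hT\le1$, so that bound implies
\begin{equation}\label{coarse}
|\hat H-H|\le Cs\quad\text{on }\Omega_1,\qquad |b_S|\le Cs .
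\end{equation}
In a shuttle, the left side of the identity in (\ref{phase}) is then $O(s)$, and its integral over each pass is zero. So (\ref{phase}) holds with $r=0$ and $\delta=CsT$. This proves the second bound in (\ref{table}).

The table has $\lesssim N$ bounded entries in $sT\Z^m$. Each costs $\lesssim\log(1/\eps)$ bits and $\lesssim\log(1/\eps)$ cycles, including the transfer. Finally, $|\dot{\bar u}|\le C(1+s/T)$ in every phase, which bounds the torque.
\end{proof}

\subsection{Experience-based tracking of arbitrary tasks}

Given a task, take $\bar u$ from Lemma \ref{lem:net}, and read the feedforward from the frozen table:
\begin{equation}\label{F}
F(t)=\begin{cases}\hat H(\bar u(t)),&0\le t<t_1,\\ \hat H(\bar u(t))+\hat b_{S_k},&t_k\le t<t_{k+1},\ k\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:exp}
Let Assumptions \ref{as:J} and \ref{as:stab} hold, and let $h$ be sufficiently small in terms of the data. There is $\kappa>0$, depending only on the data and $h$, such that the following holds for sufficiently small $\eps$ and all $\eta$ in (\ref{range}). Let $H\in\cH_1$, and let the table satisfy (\ref{table}). If the initial error $\Delta_0$ and the sample errors are at most $\kappa^3\eps$, then the controller (\ref{ctrl}), (\ref{nu}), (\ref{F}) achieves (\ref{spec}) for every task. If the initial error is only required to satisfy $\Delta_0\le c_h$, then $|q-q_r|\le\eps+C_he^{-\lambda t/2}\Delta_0$.
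\end{theorem}

\begin{proof}
Put $r=0$ on $[0,t_1)$ and $r=\hat b_{S_k}-b_{S_k}$ on $[t_k,t_{k+1})$ for $k\ge1$. Let $p=\int_0^t(F-H(\bar u)-r)$. By (\ref{coarse}), $|\dot p|\le Cs$. For $k\ge1$, $\bar u$ crosses $S_k$ at constant speed, so the definition of $b_{S_k}$ gives $p(t_{k+1})=p(t_k)$. Thus $|p|\le CsT$ for all time.

By (\ref{shadow}) and (\ref{table}), $(\bar u,F)$ is a $\delta$-plan with $\delta=C_hsT$, provided $C\kappa^2\le h$. If $\Delta_0\le sT$, Lemma \ref{lem:track} gives
\[
|q-q_r|+|\nu|\le C_hsT=C_h\kappa^3\eps .
\]
Since $T\le1$, we also have
\[
|\tau-\tau_r|\le|\dot{\bar u}-\dot u_r|+|F-H(u_r)|+|\nu|\le C_hs/T=C_h\kappa\eta .
\]
The constants $C_h$ do not depend on $\kappa$, so a small $\kappa$ gives (\ref{spec}). The last assertion follows from the same application of Lemma \ref{lem:track}.
\end{proof}

\subsection{Optimality of the memory and of the number of samples}

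In this subsection all constants may depend on $h$ and $G$, Assumption \ref{as:J} holds, $\eps$ is sufficiently small, and $\eps\le\eta\le\eps^{-1}$. The first lemma is a version of Landau's inequality between a function and its derivatives. It shows that no controller has more freedom in velocity, up to a constant factor, than the one designed above.

\begin{lemma}\label{lem:landau}
If $H$ is globally $L$-Lipschitz and (\ref{spec}) holds, then $|u-u_r|\le C\sqrt{\eta\eps}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The difference $x=u-u_r$ satisfies $|\dot x|\le\eta+L|x|$. Fix $t$, put $X=|x(t)|$, and let $0<\ell\le1$. On $[t,t+\ell]$ we have $x=x(t)+O(\ell(\eta+X))$ and $J(q)=J(q_r(t))+O(\ell+\eps)$. Hence
\[
\dot q-\dot q_r=J(q_r(t))x(t)+O\big((\ell+\eps)X+\ell\eta+\eps\big).
\]
Integration gives $cX\le2\eps/\ell+C((\ell+\eps)X+\ell\eta+\eps)$. Take $\ell$ to be a small constant times $\sqrt{\eps/\eta}$, and absorb the term containing $X$.
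\end{proof}

In particular, such velocities are bounded by a constant $C_2\ge\max_\Omega|u|$. The second lemma shows that admissible feedback cannot hide a force difference of fixed sign.

\begin{lemma}\label{lem:two}
There is a constant $t_\star\in(0,h/2]$ with the following property. Let $(q,u)$ and $(q',u')$ be solutions for forces $H$ and $H'$, under the same admissible controller and task, that agree on $[0,kh]$. Suppose that $H$ is globally $L$-Lipschitz, that $|u|,|u'|\le C_2$ and $|q-q'|\le2\eps$, and that
\[
H'(u'(t))-H(u'(t))=g(t)\,\mathbf n\qquad(t\ge kh)
\]
with $g\ge0$ and a constant unit vector $\mathbf n$. Then $\int_{kh}^{kh+t_\star}g\le C\eps$.
\end{lemma}

\begin{proof}
Measure time from $kh$. Let $\Gamma(t)=\int_0^tg$ and $D(t)=\sup_{[0,t]}(|q-q'|+|u-u'|)$. We have
\[
\dot u-\dot u'=\tau-\tau'-\big(H(u)-H(u')\big)+g\,\mathbf n,\qquad
\dot q-\dot q'=J(q)(u-u')+O(|q-q'|).
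\]
By (\ref{gain}), $D(t)\le\Gamma(t)+C\int_0^tD$ for $t\le h$. As $\Gamma$ is nondecreasing, $D(t)\le C\Gamma(t)$. Substituting back gives $u-u'=\Gamma(t)(\mathbf n+O(t))$ and $|q-q'|\le Ct\Gamma(t)$. Therefore
\[
\dot q-\dot q'=\Gamma(t)\big(J(q(0))\mathbf n+O(t)\big).
\]
If $t_\star$ is small, the component of this vector along $J(q(0))\mathbf n$ is at least $c\Gamma(t)$ on $[0,2t_\star]$. Hence $2\eps\ge c\int_0^{2t_\star}\Gamma\ge c\,t_\star\Gamma(t_\star)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:J} and \ref{as:stab} hold. Fix $G\ge0$ and a sampling period $h$ that is sufficiently small in terms of the data. For sufficiently small $\eps$, the following statements hold.
\begin{enumerate}[label=\roman*)]
\item Uniformly for $\eps^{1/3}\le\eta\le\eps^{-1}$, and with $\chi$ as in (\ref{N}),
\[
(\eta\eps)^{-m/2}\log\frac1\eps\ \lesssim\ B_1(\eps,\eta)\ \lesssim\ \chi(\eta)\,(\eta\eps)^{-m/2}\log\frac1\eps .
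\]
\item For every fixed $\eta>0$,
\[
B_\alpha(\eps,\eta)\asymp\begin{cases}\eps^{-m/2}\log(1/\eps),&1\le\alpha<2,\\ \eps^{-m/\alpha},&\alpha\ge2.\end{cases}
\]
\item Let $\eta$ satisfy (\ref{range}). Consider a deterministic learning procedure that starts any number of vehicles from fixed known states, samples their poses with period $h$, uses torques bounded by $\eps^{-2}$, and outputs an admissible controller after $Q$ samples in total. If this controller serves $H$ for every $H\in\cH_1$ and all sample errors of size at most $\kappa^3\eps$, then $Q\gtrsim(\eta\eps)^{-m/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Theorems \ref{thm:learn} and \ref{thm:exp} give the upper bound in i). As $\cH_\alpha\subset\cH_1$, they also give the one in ii) for $\alpha<2$. For any $\alpha\ge1$, we may instead store an element $\hat H$ of a $\delta$-net of $\cH_\alpha$. Then $(u_r,\hat H(u_r))$ is a $\delta$-plan with $p=0$. Taking $\delta=c_h\eps$, Lemma \ref{lem:track} and the Kolmogorov--Tikhomirov theorem give
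\begin{equation}\label{KTbound}
B_\alpha(\eps,\eta)\lesssim\eps^{-m/\alpha}\qquad(\eta\ge\eps).
\end{equation}

\emph{Lower bounds.} Let $\rho=C_4\max\{\sqrt{\eta\eps},\eps^{1/\alpha}\}$. Choose $P\gtrsim\rho^{-m}$ points $w_1,\dots,w_P\in\Omega$ at mutual distances at least $5\rho$. Fix a smooth function $0\le\varphi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. Define the \emph{test forces}
\begin{equation}\label{test}
H_x(u)=\sum_{j=1}^Px_j\,\varphi\Big(\frac{u-w_j}{\rho}\Big)\mathbf e_1,\qquad
x_j\in C_3\eps\Z\cap\big[0,\ c_1\min\{1,\rho\}^\alpha\big].
\end{equation}
For a small $c_1$ depending only on the data, these forces belong to $\cH_\alpha$, and they are bounded by $L$ and $L$-Lipschitz on all of $\R^m$. Choose $C_3$ larger than twice the constant in Lemma \ref{lem:two}. Then choose $C_4$ larger than the constant in Lemma \ref{lem:landau}, and so large that the number $M$ of values allowed for each $x_j$ is at least two.

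Suppose that one controller serves both $H_x$ and $H_{x'}$. Give it the task $u_r\equiv w_j$, $q_r(0)=0$. By Lemma \ref{lem:landau}, both velocities stay within $\rho$ of $w_j$, where the two forces differ by the constant $(x_j'-x_j)\mathbf e_1$. Lemma \ref{lem:two} with $k=0$ gives $t_\star|x_j-x_j'|\le C\eps$. We include the factor $1/t_\star$ in the choice of $C_3$ above, so that this forces $x_j=x_j'$. As $j$ was arbitrary, different test forces need different controllers. Thus
\[
B_\alpha(\eps,\eta)\ge P\log_2M .
\]
In case i), $\rho\asymp\sqrt{\eta\eps}\ge\eps^{2/3}$, so $M\gtrsim\eps^{-1/3}$. In case ii) with $\alpha<2$, we have $\rho\asymp\sqrt\eps$ and $M\gtrsim\eps^{\alpha/2-1}$. In case ii) with $\alpha\ge2$, we have $\rho\asymp\eps^{1/\alpha}$ and $M\ge2$. These give the stated bounds.

\emph{Samples.} Run the procedure on the test forces of case i). Let the measurement errors round each pose to a grid of mesh $\kappa^3\eps/\sqrt d$. The experiment lasts at most $Qh$, so each pose stays within $CQ^2\eps^{-2}$ of its initial value. Each sample therefore has $\lesssim(Q^2\eps^{-3})^d$ possible values. The output is determined by the samples and must be different for different test forces. Hence
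\[
(\eta\eps)^{-m/2}\log(1/\eps)\lesssim Q\log(Q/\eps).
\]
If $Q\le\eps^{-m}$, this proves iii). Otherwise iii) is immediate.
\end{proof}

\begin{remark}
The lower bounds are not a start-up effect. For $m\ge2$, those in ii) persist if every task must begin with the same steady motion, of any prescribed duration. Space the $w_j$ by $9\rho$, with the balls of radius $4\rho$ around them interior to $\Omega$ and away from the initial velocity. Let $u_r$ move slowly outside these balls to the boundary of the $j$th one, wait for a sampling instant $kh$, and then move to $w_j$ in time $t_\star/2$. By Lemma \ref{lem:landau}, the velocity meets no bump before $kh$ and only the $j$th bump afterward. By (\ref{gain}) and Gronwall's inequality, the two motions agree on $[0,kh]$. Lemma \ref{lem:two} then applies as before.
\end{remark}

We finish by showing that two standard design choices each lose a power of $\eps$. Call a controller \emph{certainty-equivalent} if, on every task of constant velocity $w$, it outputs a constant torque when it is fed the reference history itself. The experience-based controller of \cite{DSYZ}, with its observer initialized correctly, has this property: the constant is the output of the frozen network at $w$. The next proof uses (\ref{gain}) only on the first sampling interval and on a fixed bounded set. It therefore covers that controller as long as its feedback gains, its observer gain and the size and Lipschitz constant of its network output stay bounded as $\eps\to0$.

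\begin{theorem}\label{thm:sep}
Under the hypotheses of Theorem \ref{thm:main}, fix $\eta>0$.
\begin{enumerate}[label=\roman*)]
\item If only certainty-equivalent admissible controllers are allowed, the optimal memory for $\cH_\alpha$ has order $\eps^{-m/\alpha}$ for every $\alpha\ge1$.
\item Consider deterministic procedures that query exact values of $H$ at adaptively chosen points and then output an admissible controller. The least worst-case number of queries needed to serve every $H\in\cH_1$ has order $\eps^{-(m+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) The controllers used for (\ref{KTbound}) are certainty-equivalent, which gives the upper bound. For the lower bound, use (\ref{test}) with $\rho=C_4\eps^{1/\alpha}$. Suppose that a certainty-equivalent controller serves $H_x$, and let $\tau_j$ be its constant output for the task $u_r\equiv w_j$, $q_r(0)=0$. The reference itself is a closed-loop solution for the constant force $H'\equiv\tau_j$. Lemma \ref{lem:two} gives $t_\star|\tau_j-x_j\mathbf e_1|\le C\eps$. By the choice of $C_3$, the controller determines every $x_j$. At least $2^P$ controllers are therefore needed, with $P\gtrsim\eps^{-m/\alpha}$.

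ii) For fixed $\eta$, the network has $\lesssim\eps^{-m/2}$ segments, each of length $\lesssim\sqrt\eps$. The composite midpoint rule with $\lesssim\eps^{-1/2}$ nodes finds the mean of $H$ on a segment within $sT$. Together with the values on $\Lambda$, this gives a table satisfying (\ref{table}), and the upper bound follows from Theorem \ref{thm:exp}.

For the lower bound we use a fooling function, as in information-based complexity \cite{TWW}. Let $\mathcal X$ be the set of points queried when $H'=0$. The force
\[
H(u)=-L\min\{1,\dist(u,\mathcal X)\}\,\mathbf e_1
\]
belongs to $\cH_1$ and gives the same answers. One controller must therefore serve both $H$ and $H'$.

Take tasks $u_r(t)=w+f(t)\mathbf e_1$, where $w$ lies on the face of $\Omega$ with the smallest first coordinate. Here $f\ge0$ is a fixed smooth function with $f(0)=0$ and $f(t_\star)>0$, small enough in $C^2$ for these to be tasks. Let $u'$ be the velocity for $H'=0$. By Lemma \ref{lem:landau}, $|u'-u_r|\le\rho$ with $\rho\asymp\sqrt\eps$. Let $\mathcal X_w$ be the set of points of $\mathcal X$ within $2\rho$ of the line $w+\R\mathbf e_1$, and let $\pi$ denote the first coordinate. Lemma \ref{lem:two} gives
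\begin{equation}\label{exposure}
\int_0^{t_\star}\min\big\{\rho,\ \dist(\pi u'(t),\pi\mathcal X_w)\big\}\,dt\lesssim\eps .
\end{equation}
The function $\pi u'$ is $(a+\eta)$-Lipschitz and covers an interval $I$ of length $|I|\ge f(t_\star)/2$. At least half of $I$ lies at distance at least $|I|/(4\#\mathcal X_w+4)$ from $\pi\mathcal X_w$, and $\pi u'$ spends a time $\gtrsim1$ in that part. So (\ref{exposure}) implies $\min\{\rho,(\#\mathcal X_w+1)^{-1}\}\lesssim\eps$. Since $\rho\asymp\sqrt\eps$, we get $\#\mathcal X_w\gtrsim\eps^{-1}$.

There are $\gtrsim\eps^{-(m-1)/2}$ choices of $w$ at mutual distances at least $5\rho$, and their sets $\mathcal X_w$ are disjoint. Hence $\#\mathcal X\gtrsim\eps^{-(m+1)/2}$.
\end{proof}

\section{Application to the unicycle}

For the unicycle $J^\top J=I$, so Assumption \ref{as:J} holds. Suppose that $v\ge v_{\min}>0$ on $\Omega$. Let $\xi$, $\zeta$ and $\vartheta$ be the longitudinal, lateral and heading components of $e$ in the frame of the reference. With $Ke=(k_v,k_\omega)$, the equation $\dot e=(A+J_rK)e$ reads
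\[
\dot\xi=\omega_r\zeta+k_v,\qquad \dot\zeta=-\omega_r\xi+v_r\vartheta,\qquad \dot\vartheta=k_\omega .
\]
Choose $k_v=-\xi-\omega_r\zeta$ and $k_\omega=-v_r(\zeta+2\vartheta)$. Then $K$ and $\dot K$ are bounded, $\dot\xi=-\xi$, and
\[
\begin{bmatrix}\dot\zeta\\ \dot\vartheta\end{bmatrix}
=v_r\begin{bmatrix}0&1\\-1&-2\end{bmatrix}\begin{bmatrix}\zeta\\ \vartheta\end{bmatrix}-\begin{bmatrix}\omega_r\xi\\0\end{bmatrix}.
\]
The constant matrix is Hurwitz, $v_r\ge v_{\min}$, and the forcing decays exponentially. This proves Assumption \ref{as:stab}. The assumption also holds for any square $J$ satisfying Assumption \ref{as:J}, with $K=-J_r^{-1}(A+I)$. That case includes fully actuated planar vehicles, for which $m=3$.

Table \ref{tab} lists the resulting worst-case costs for the unicycle. Its second and third rows show that inexact pose samples taken along periodic maneuvers are more useful, by a power of $\eps$, than exact point values of the force. Its last row shows that a polynomial saving remains when the torque converges uniformly to the ideal torque as $\eps\to0$.

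\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Design & Torque deviation & Order of the cost\\
\hline
Certainty equivalence & fixed & $\eps^{-2}$ bits\\
Best design from point values & fixed & $\eps^{-3/2}$ exact values\\
Best design from driving & fixed & $\eps^{-1}$ pose samples, up to a logarithm\\
Best design & fixed & $\eps^{-1}\log(1/\eps)$ bits\\
Best design & $\eps^{1/3}$ & $\eps^{-4/3}$ bits, up to logarithms\\
\hline
\end{tabular}
\caption{Cost of tracking every task within $\eps$ for a unicycle with an unknown Lipschitz force.}
\label{tab}
\end{table}

\section{Conclusion}

For a unicycle with known inertia and an unknown Lipschitz force, moving forward under bounded torque and a fixed short sampling period, the knowledge needed for all tasks has been shown to be of order $\eps^{-1}\log(1/\eps)$ bits. Up to the logarithm, this is the square root of the size of an equally accurate model. A group of identical vehicles can acquire it from pose samples along periodic maneuvers, with a nearly optimal number of samples, and each vehicle can then use it on tasks that none of them has driven.

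The saving is paid for by a velocity ripple of order $\sqrt{\eta\eps}$ and by a rapidly switching torque, so actuator bandwidth would limit it in practice. Three questions remain open: whether the factor $\chi(\eta)$ is necessary as $\eta\to0$, whether the logarithm in the number of samples is necessary, and what the optimal memory is for $\eps<\eta<\eps^{1/3}$.

\end{document}
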